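# Minimal sampling sets for Lasserre's measure-based bounds on the ball and the cube

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum of an $n$-variate polynomial of degree $d_0$ at the nodes of a positive quadrature formula of degree $2d+d_0$ is known to be at most Lasserre's measure-based bound of level $d$. We estimate the least cardinality $M^*$ of an arbitrary point set with this property, for fixed $d_0\ge2$ and $d\ge d_0$. On the Euclidean ball with the Lebesgue measure, $M^*$ equals $\binom{n+d_0}{n}(1+2d/n)^n$ up to a factor $\exp\mathcal O(\min\{n,d\}^{3/4}+\log^2d)$. On the cube with the Chebyshev or Lebesgue measure, and for $d_0\ge4$, it equals $\binom{n+d_0}{n}e^{(2+o(1))d}$ as $d\to\infty$ with $d=o(n)$. For even $d_0\ge4$ and $n$ large in terms of $d$, no convex body with the Lebesgue measure has an exponent smaller than 2, and we construct bodies whose exponent is at least 4.

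**2020 AMS subject classification:** 65D32, 65K05, 90C26, 52A23.

**Keywords:** polynomial optimization, Lasserre measure-based hierarchy, sampling cardinality, lower bounds.

## 1 Introduction

In [12], Lasserre approximated from above the minimum of a polynomial on a compact set by its expectations under SOS (Sum of Squares) densities. Martinez, Piazzon, Sommariva and Vianello [14] then showed that such bounds can be matched by mere sampling.

Let $\mathbb P_d^n$ be the space of real $n$-variate polynomials of total degree at most $d$, whose dimension is $N(d,n)=\binom{n+d}{n}$. Let $\mu$ be a probability measure whose support is a compact set $K\subset\mathbb R^n$ with nonempty interior. Lasserre's bound of level $d$ is
$$f_d^{sos}=\min\Big\{\int_K fp^2\,d\mu\;:\;p\in\mathbb P_d^n,\ \int_Kp^2\,d\mu=1\Big\}.\tag{1}$$
The decay of its error $E_d=f_d^{sos}-f_{min}$ is surveyed in [13]. Our starting point is the following result.

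**Theorem 1** ([14]) *Let $X\subset K$ be the node set of a quadrature formula for $\mu$ that has positive weights and is exact on $\mathbb P^n_{2d+d_0}$. Then*
$$\min_{x\in X}f(x)\le f_d^{sos}\qquad\forall f\in\mathbb P_{d_0}^n.\tag{2}$$

The cost of this method is the cardinality of $X$. Product Gaussian formulas on the cube are exponentially large in $n$, cf. [14, Remark 3]. Tchakaloff's Theorem provides formulas with at most $N(2d+d_0,n)$ nodes, cf. [6, 17]. On the other hand, no formula has fewer than $N(d+\lfloor d_0/2\rfloor,n)$ nodes, cf. [15], which is at least the order of the eigenvalue problem (1).

However, this lower bound concerns exact integration, whereas optimization only uses (2). We shall call a finite set $X\subset K$ *dominating* if it satisfies (2), and denote by $M^*$ the least cardinality of a dominating set. Thus $M^*$ measures how far Theorem 1 can be improved by any choice of the points. In the next section we find its exponential order on the ball, and on the cube for $d_0\ge4$ and $d=o(n)$.

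## 2 Minimal dominating sets

We write $N_0=N(d_0,n)$ and $m=\min\{n,d\}$. The constants $c,C>0$, and those implied by $\mathcal O$, depend only on $d_0$ and may change from line to line. The norm of $L^q(\mu)$ is denoted by $\|\cdot\|_q$.

**Theorem 2** *Let $n\ge2$ and $d\ge d_0\ge2$, all measures being normalized.*

*(i) If $K$ is the Euclidean ball with the Lebesgue measure, then*
$$\log(M^*/N_0)=n\log(1+2d/n)+\mathcal O(m^{3/4}+\log^2d).$$

*(ii) If $K=[-1,1]^n$ with the product Chebyshev or the Lebesgue measure, and $d_0\ge4$, then*
$$\log(M^*/N_0)=2d+\mathcal O(d^{3/4}+d^2/n).$$

*Moreover, there is $n_0=n_0(d,d_0)$ such that the following hold for $n\ge n_0$ and the Lebesgue measure.*

*(iii) If $d_0\ge4$ is even, every convex body $K\subset\mathbb R^n$ has $\log(M^*/N_0)\ge2d-Cd^{3/4}$.*

*(iv) Some convex body $K\subset\mathbb R^n$ has $\log(M^*/N_0)\ge4d-Cd^{3/4}$.*

**Remark 1** Subtracting from $f$ its minimum on $X$, we see that $X$ is dominating if and only if
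$$f\in\mathbb P^n_{d_0},\ \ f\ge0\text{ on }X\quad\Longrightarrow\quad\int_Kfp^2\,d\mu\ge0\quad\forall p\in\mathbb P_d^n.\tag{3}$$
If $f$ vanishes on such a set, (3) gives $\int f(1\pm f)^2d\mu=0$, hence $\int f^2d\mu=0$. Therefore $M^*\ge N_0$.

The lower bounds of Theorem 2 assert that this dimensional factor *multiplies* a covering number. The reason is that a dominating set has about $N_0$ points in each region where an SOS density concentrates.

**Lemma 1** *Let $X$ be dominating, with $\operatorname{card}X\le e^{4d}N_0$. Let $d\nu=p^2d\mu$ be a probability measure with $p\in\mathbb P^n_{d-d_0}$, let $z:\mathbb R^n\to\mathbb R^n$ be linear, and let $g\in\mathbb P^n_{d_0}$ be nonnegative on $K$. Assume that for some $A\ge1$*
$$\int|z|^2d\nu\ge\frac1A,\qquad\iint\langle z(x),z(y)\rangle^{2d_0}d\nu\,d\nu\le\frac A{n^{d_0}},\qquad\int g\,(1+|z|^{2d_0})\,d\nu\le A.\tag{4}$$
*Then at least $cN_0$ points $x\in X$ satisfy $g(x)<C\sqrt d\,|z(x)|^{d_0}$. Here $c$ and $C$ depend also on $A$.*

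**Proof.** Set $J=n^{d_0}$, $\phi(x)=z(x)^{\otimes d_0}\in\mathbb R^J$, and
$$G=\int\phi\phi^t\,d\nu,\qquad B=\int g\,\phi\phi^t\,d\nu .$$
By (4) and Jensen's inequality, $\operatorname{tr}G\ge A^{-d_0}$, $\operatorname{tr}G^2\le A/J$ and $\operatorname{tr}B\le A$. Let $J'$ be the number of eigenvalues of $G$ that are at least $\operatorname{tr}G/(2J)$. They carry at least half of the trace, so by the Cauchy–Schwarz inequality
$$J'\ge\frac{(\operatorname{tr}G)^2}{4\operatorname{tr}G^2}\ge cJ\ge cN_0 .$$
Moreover, fewer than $J'/3$ eigenvalues of $B$ exceed $3A/J'$.

Let $Y=\{x\in X:g(x)<\kappa\sqrt d\,|\phi(x)|\}$, and suppose that $\operatorname{card}Y<J'/3$. It suffices to show that then $\kappa\le C$. Counting codimensions, we find a subspace $V\subset\mathbb R^J$ of dimension $R\in(J'/3,J']$ such that, for $v\in V$, the polynomial $h_v=\langle v,\phi\rangle\in\mathbb P^n_{d_0}$ satisfies
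$$h_v=0\text{ on }Y,\qquad\int h_v^2\,d\nu\ge\frac{c|v|^2}{J},\qquad\int gh_v^2\,d\nu\le\frac{3A|v|^2}{J'}.\tag{5}$$

Let $v$ be a standard Gaussian vector in $V$, and let $b>0$ be given by $b^2=2\log(2+2\operatorname{card}X/R)\le Cd$. Šidák's inequality [18] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence $|h_v|\le b|\phi|$ on all of $X$ with probability at least
$$(1-e^{-b^2/2})^{\operatorname{card}X}\ge e^{-R}.$$
By Chernoff's bound, $|v|^2\le\theta R$ has probability at most $(\theta e^{1-\theta})^{R/2}$, which is less than $e^{-R}$ for $\theta=e^{-3}$. After scaling down, we obtain $h=h_v$ with $|v|^2=e^{-3}R$ and $|h|\le b|\phi|$ on $X$.

Since $h$ vanishes on $Y$, both polynomials $(C/\kappa)g\mp h$ are nonnegative on $X$. We apply (3) to them with $p(1\pm h)\in\mathbb P^n_d$ and add the two inequalities, obtaining
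$$2\int h^2d\nu\le\frac C\kappa\int g\,(1+h^2)\,d\nu .$$
By (4) and (5), the left side is at least $c$ and the last integral is at most $2A$. Thus $\kappa\le C$. $\square$

We shall also use some classical densities. Let $P_j$ be the orthonormal polynomials of a probability measure $\omega$ on the line, and $a_1,a_2,\dots$ the off-diagonal entries of its Jacobi matrix. Let $\xi$ be the largest zero of $P_D$, and let $\psi$ be $P_D(t)/(t-\xi)$ normalized in $L^2(\omega)$. The Christoffel–Darboux formula gives
$$\int t\,\psi^2d\omega=\xi,\qquad\int(t-\xi)^2\psi^2d\omega=\frac{a_DP_{D-1}(\xi)}{P_D'(\xi)}.\tag{6}$$
By the differentiation formulas and the estimates of zeros in [19, §§4.7, 5.1, 5.5, 6.32], the variance in (6) equals

- $(1-\xi^2)/(2D+n)$ for the weight $(1-t^2)^{(n-1)/2}$ on $[-1,1]$;
- $1$ for the standard Gaussian measure, where $\xi=2\sqrt D+\mathcal O(1)$;
- $\xi$ for the weight $e^{-t}$ on $[0,\infty)$, where $\xi=4D+\mathcal O(D^{1/3})$.

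**Proof of Theorem 2: lower bounds.** Let $X$ be dominating. We may assume that $\operatorname{card}X\le e^{4d}N_0$ and, by Remark 1, that $d$ is large in terms of $d_0$. Lemma 1 will always be applied with $A$ depending only on $d_0$.

*(i)* Let $K$ be the unit ball and $L=n\log(1+2d/n)$. We may assume that $m$ is large, since otherwise $L\le C\log d$. For a unit vector $u$, the variable $t=\langle u,x\rangle$ has density proportional to $(1-t^2)^{(n-1)/2}$. Take $D=d-d_0+1$ and $p=\psi(t)$. With $\lambda=n/2$,
$$4a_j^2=\frac{j(j+n-1)}{(j+\lambda)(j+\lambda-1)}=1-\frac{\lambda(\lambda-1)}{(j+\lambda)(j+\lambda-1)},$$
which is nondecreasing in $j$.

Put $\ell=\lceil dm^{-2/3}\rceil$, so that $d_0+\ell\le d/2$. Now $\xi$ is the largest eigenvalue of the Jacobi matrix of order $D$. Its last $\ell+1$ rows and columns give $\xi\ge2a_{D-\ell}\cos\frac\pi{\ell+2}$, whence
$$1-\xi^2\le\frac{\lambda^2+\pi^2d(d+n)/\ell^2}{(\lambda+d-d_0-\ell)^2}.$$
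Since $m/2\le nd/(n+d)\le m$, it follows that
$$-\frac n2\log(1-\xi^2)\ge L-\frac{2n(d_0+\ell)}{n+d}-\frac{2\pi^2d(d+n)}{n\ell^2}\ge L-Cm^{1/3}.\tag{7}$$
Replacing $n/2$ by $(n-1)/2$ on the left costs at most $L/n\le C\log d$.

Recall the standard estimate for spherical caps: if $|x|\le1$, $0\le s<1$ and $u$ is uniformly random, then $\langle u,x\rangle\ge s$ has probability at most $(1-s^2)^{(n-1)/2}$.

Suppose first that $d>n$. By (6) and (2) with $f=-t$, for each $u$ some $x\in X$ has $\langle u,x\rangle\ge\xi$. Hence $\operatorname{card}X\ge(1-\xi^2)^{-(n-1)/2}$. This suffices by (7), because $\log N_0\le C\log d$.

Suppose now that $d\le n$. From $\xi\le2a_d$ we get $\xi^2\le8d/n$ and $1-\xi^2\ge1/18$. Take $z=x-tu$ and $g=n(t-\xi)^2$. Under $\nu$ we have $z=\sqrt{1-t^2}\,y$, where $y$ is independent of $t$ and uniform in the unit ball of $u^\perp$. Thus (4) follows from (6) and the rotational invariance of $y$.

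By Lemma 1, for each $u$ at least $cN_0$ points of $X$ satisfy $\langle u,x\rangle\ge\xi-w$, where $w=Cd^{1/4}n^{-1/2}$. Averaging over $u$,
$$\frac{cN_0}{\operatorname{card}X}\le(1-\xi^2+2\xi w)^{(n-1)/2}\le(1-\xi^2)^{(n-1)/2}e^{18n\xi w}.$$
Since $n\xi w\le Cd^{3/4}$, we conclude again by (7).

*(ii)* By Remark 1 we may assume $d\le n/3$. Let $y_i=x_i/\|x_i\|_2$, so that $y_i^2\le3$. Put $\ell=\min\{\lfloor n/2\rfloor,d^2\}\ge d$ and $\eta=(d-d^{3/4})/\ell$. Given signs $\varepsilon_i=\pm1$, define
$$p_0=\prod_{i\le\ell}\big(\sqrt{1-\eta}+\sqrt\eta\,\varepsilon_iy_i\big),\qquad t=\frac1{\sqrt\ell}\sum_{i\le\ell}\varepsilon_iy_i,\qquad\rho=\frac1\ell\sum_{i\le\ell}y_i^2 .$$
Under the probability measure $p_0^2\,d\mu$ the coordinates are independent, $t$ has mean $\bar t=2\sqrt{\ell\eta(1-\eta)}$, and $\rho$ has mean $\bar\rho\le1+2\eta$. Hence the quartic
$$g=(t-\bar t)^2+\ell(\rho-\bar\rho)^2$$
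satisfies $\int gp_0^2\,d\mu\le12$. Moreover, $g\le Cd^2$ on $K$.

The homogeneous parts of $p_0$ are orthogonal, and their squared norms form the binomial distribution with parameters $\ell,\eta$. By Bernstein's inequality, the part of degree greater than $d-d_0$ has norm at most $e^{-c\sqrt d}$. Removing it and normalizing, we get $p\in\mathbb P^n_{d-d_0}$ with $\int gp^2d\mu\le13$. Take
$$z(x)=n^{-1/2}(0,\dots,0,x_{\ell+1},\dots,x_n).\tag{8}$$
Then $|z|\le1$. Under $\nu$ the coordinates in (8) are independent and centered, with variance at least $1/3$. So (4) holds, its second condition by Hoeffding's inequality.

By Lemma 1, for each choice of signs at least $cN_0$ points of $X$ satisfy
$$t\ge\bar t-Cd^{1/4},\qquad\rho\le1+2\eta+Cd^{-1/4}.$$
For fixed $x$ and random signs, Hoeffding's inequality bounds the probability of $t\ge s\ge0$ by $e^{-s^2/(2\rho)}$. The event above therefore has probability at most $\exp(-2d+Cd^{3/4}+C\eta d)$. Since $\eta d\le1+3d^2/n$, averaging over the signs gives the claim.

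*(iii)* Since $M^*$ is affinely invariant, we may assume that $\mu$ has mean zero and identity covariance. We fix $d$ and let $n\to\infty$ along an arbitrary sequence of bodies. Put $\rho(x)=|x|^2/n$. We use two known facts:

- $\int\langle x,\theta\rangle^{2j}d\mu\le C_j$ for all unit vectors $\theta$, with $C_j$ depending only on $j$ (Borell [4]);
- $\rho\to1$ in probability (Klartag [11]).

The first fact gives
$$\int\rho^j\,d\mu\le C_j,\qquad\iint\big(\langle x,y\rangle/\sqrt n\big)^{2j}d\mu\,d\mu\le C_j^2.\tag{9}$$
Consequently $(\rho(x),\rho(y),\langle x,y\rangle/n)\to(1,1,0)$ in $L^j(\mu\otimes\mu)$ for every finite $j$.

Let $u$ be a centered Gaussian vector with covariance $I/n$, and $t(x)=\langle u,x\rangle$. The triple above consists of the variances and the covariance of $t(x)$ and $t(y)$, so their joint moments are polynomials in this triple. Computing mean and variance with respect to $u$, we get for every bivariate polynomial $Q$
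$$\int Q(t,\rho)\,d\mu\longrightarrow\int Q(t,1)\,d\gamma(t)\quad\text{in probability},\tag{10}$$
where $\gamma$ is the standard Gaussian measure.

Take $\psi$ and $\xi$ for $\omega=\gamma$ and $D=d-d_0+1$. Let $p$ be $\psi(t)$ normalized in $L^2(\mu)$, and set
$$z=x/\sqrt n,\qquad g=(t-\xi)^2+d^3(\rho-1)^2\rho^{d_0/2-2}\in\mathbb P^n_{d_0}.$$
By (10), the normalizing factor tends to 1 in probability, and the first and third integrals in (4) tend to 1 and 2.

As for the second integral, the expectation of $\psi(t(x))^2\psi(t(y))^2$ with respect to $u$ tends to 1 in $L^2(\mu\otimes\mu)$. By (9) and the Cauchy–Schwarz inequality, the expectation of
$$n^{d_0}\iint\langle z(x),z(y)\rangle^{2d_0}\,\psi(t(x))^2\,\psi(t(y))^2\,d\mu\,d\mu$$
is at most $C_{d_0}^2+o(1)$. By Markov's inequality, for large $n$ all of (4) holds with probability at least $1/2$, with $A$ depending only on $d_0$.

For such $u$, at least $cN_0$ points of $X$ satisfy $g<C\sqrt d\,\rho^{d_0/2}$. Now $\rho\ge1+1/d$ implies $g\ge\frac d4\rho^{d_0/2}$. As $d$ is large, these points have $\rho<1+1/d$, and hence $t\ge2\sqrt d-Cd^{1/4}$. For fixed $x$ this event has probability at most $\exp(-2d+Cd^{3/4})$, and we conclude by averaging over $u$.

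*(iv)* Let $\varphi(t)=e^t/(2+t)^2$ for $t\ge0$. Its logarithm is convex, with derivative in $[0,1]$. For $\ell$ to be chosen and $n\ge2\ell$, define the convex bodies
$$H=\Big\{x\in[0,\infty)^\ell:\ \sum_ix_i\le\ell,\ \ \sum_i\varphi(x_i)\le\ell\Big\},\qquad K=H\times[-1,1]^{n-\ell}.$$

A uniform point of the simplex $\{x\ge0,\ \sum x_i\le\ell\}$ has coordinates $x_i=\ell e_i/(e_0+\dots+e_\ell)$, where the $e_i$ are independent standard exponential variables. As $\ell\to\infty$, we have $\max_i|x_i-e_i|\to0$ in probability. Since $\varphi(e_i)$ has mean $1/2$, the law of large numbers shows that $H$ fills a fraction $1-o(1)$ of the simplex. Moreover, on the simplex $x_i>t$ has probability at most $e^{-t}$. Hence the joint moments of any fixed number of coordinates on $H$ converge to those of independent exponential variables.

Let $k=\lfloor\sqrt d\rfloor$ and $D=\lfloor(d-d_0)/k\rfloor+1$. Take $\psi$ and $\xi$ for the weight $e^{-t}$, so that $k\xi=4d+\mathcal O(d^{3/4})$. Given a $k$-element set $S\subset\{1,\dots,\ell\}$, let $p$ be the normalized product $\prod_{i\in S}\psi(x_i)$, let $z$ be as in (8), and let
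$$g=\frac1d\Big(\sum_{i\in S}x_i-k\xi\Big)^2 .$$
By (6), $\int g\,d\nu\to k\xi/d\le C$ as $\ell\to\infty$, and by symmetry this integral does not depend on $S$. Thus (4) holds for a suitable $\ell=\ell(d,d_0)$. By Lemma 1, for each $S$ at least $cN_0$ points of $X$ satisfy $\sum_{i\in S}x_i\ge kb$, where $kb=4d-Cd^{3/4}$.

Such a point has $\prod_{i\in S}\varphi(x_i)\ge\varphi(b)^k$ by log-convexity. On the other hand, for fixed $x\in K$ the average of this product over all $S$ is at most 1, by Maclaurin's inequality. Therefore
$$\operatorname{card}X\ge cN_0\,e^{kb}(2+b)^{-2k}\ge N_0\exp(4d-Cd^{3/4}).\qquad\square$$

For the upper bounds we need two published results.

The first is the $\varepsilon$-net theorem [3], applied to the sets $\{f<0\}$ with $f\in\mathbb P^n_{d_0}$, whose Vapnik–Chervonenkis dimension is at most $N_0$. Given any probability measure on $K$ and $0<\delta\le1/2$, a sample of $\mathcal O(N_0\delta^{-1}\log\delta^{-1})$ independent points meets, with probability at least $1/2$, all such sets of measure at least $\delta$.

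The second is the sharp Hardy–Littlewood–Sobolev inequality, in the dual of its spectral form due to Beckner [2]. Let $F=\sum F_j$ be an expansion in spherical harmonics on $S^\ell$, $\ell\ge1$, with the normalized measure. Let $q=2/(1-s)$ with $0<s<1$. Then
$$\|F\|_q^2\le\sum_j\gamma_j\|F_j\|_2^2,\qquad\gamma_j=\prod_{i=0}^{j-1}\frac{1+su_i}{1-su_i}\le(q-1)^j,\qquad u_i=\frac\ell{\ell+2i}.\tag{11}$$

The Lebesgue measure of the ball is a coordinate projection of the uniform measure on $S^{n+1}$. The Chebyshev and Lebesgue measures of $[-1,1]$ are projections from $S^1$ and $S^2$, and their orthonormal polynomials are spherical harmonics. Tensorizing by Minkowski's inequality in the case of the cube, we get in both settings (i) and (ii)
$$\|F\|_q\le(q-1)^{r/2}\|F\|_2,\qquad F\in\mathbb P_r^n,\quad q\ge2.\tag{12}$$

**Lemma 2** *Let $K$ and $\mu$ be as in (i) or (ii), and $d\ge d_0\ge2$. If $f\in\mathbb P^n_{d_0}$, $p\in\mathbb P^n_d$ and $\|f\|_2=\|p\|_2=1$, then $\int|f|\,p^2d\mu\ge d^{-C}$.*

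**Proof.** For the ball we work on $S^{n+1}$. On a great circle $\Gamma$ with normalized length, $f$ and $p$ are trigonometric polynomials, and $\max_\Gamma p^2\le(2d+1)\int_\Gamma p^2$.

Factoring $f$ into at most $2d_0$ linear factors in $e^{i\theta}$, we see that $|f|\ge d^{-C}\max_\Gamma|f|$ outside $2d_0$ arcs of total length $1/(4d+2)$. These arcs carry at most half of $\int_\Gamma p^2$. Hence
$$\int_\Gamma|f|\,p^2\ge d^{-C}|f(x)|\,p(y)^2\qquad\forall x,y\in\Gamma .$$
Taking $\Gamma$ through two independent uniform points $x,y$ and averaging, we get $\int|f|p^2d\mu\ge d^{-C}\|f\|_1$. Finally, $\|f\|_1\ge c$ by (12) and Hölder's inequality.

For the cube, (12) and Hölder's inequality with exponents $d+1$ and $1+1/d$ give
$$\int|F|^jQ^2d\mu\le d^C\|F\|_2^j\|Q\|_2^2,\qquad F\in\mathbb P^n_{d_0},\quad Q\in\mathbb P^n_d,\quad j=2,3.\tag{13}$$
Moreover, expansion in the product orthonormal basis shows that
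$$\Big\|Q-\int Q\,d\mu\Big\|_2\le\|\nabla Q\|_2\le2r^3\|Q\|_2,\qquad Q\in\mathbb P^n_r.\tag{14}$$
The left inequality holds because the functions $\sqrt{1-t^2}P_j'$ are orthogonal, with norm at least $j$. The right one follows from the Markov brothers' bound $\|P_j'\|_2\le j^2\sqrt{2j+1}$ and the Cauchy–Schwarz inequality.

Let $\nabla^jf$ be the tensor of $j$-th derivatives, $\alpha_j=\|p\,\nabla^jf\|_2$ and $\beta_j=\|\nabla^jf\|_2$. Then $\beta_j\le C$ and $\alpha_j\le d^C$. We integrate the identity
$$p^2|\nabla F|^2=p\,\nabla F\cdot\nabla(Fp)-Fp\,\nabla F\cdot\nabla p$$
and sum over the components $F$ of $\nabla^jf$. By (13) and (14) this gives $\alpha_{j+1}^2\le d^C\alpha_j$.

Next, we split $\nabla^jf$ into its mean and a remainder of norm at most $\beta_{j+1}$. By (13) this gives $\beta_j\le\alpha_j+d^C\beta_{j+1}$. Since $\beta_0=1$ and $\beta_{d_0+1}=0$, some $\alpha_j$ with $j\le d_0$ is at least $d^{-C}$, and the first recursion yields $\alpha_0\ge d^{-C}$. We conclude by (13), because
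$$\alpha_0^4\le\int|f|\,p^2d\mu\int|f|^3p^2d\mu.\qquad\square$$

**Proof of Theorem 2: upper bounds.** For the ball, let $L=n\log(1+2d/n)$. For the cube, let $L=2d$ and read $m$ as $d$. In both cases $L\le2d$. Take $s=\frac12m^{-1/4}$ and $q=2/(1-s)$. For $p\in\mathbb P_d^n$ with $\|p\|_2=1$, we claim that
$$\log\|p\|_q^2\le s(L+C\log d)+s^3m.\tag{15}$$
Indeed, $\log\frac{1+v}{1-v}\le2v+v^3$ for $0\le v\le1/2$. For the cube, (15) then follows from (12). For the ball it follows from (11) with $\ell=n+1$, since comparison with integrals gives
$$2\sum_{i<d}u_i\le2+(n+1)\log(1+2d/n),\qquad\sum_{i<d}u_i^3\le\min\Big\{d,\,1+\frac{n+1}4\Big\}\le m .$$

Suppose now that $\int fp^2d\mu<0$, where $f\in\mathbb P^n_{d_0}$ and $\|f\|_2=1$. Let $\Omega=\{x\in K:f(x)<0\}$. By Lemma 2 and Hölder's inequality,
$$d^{-C}\le\int_K|f|\,p^2d\mu\le2\int_\Omega|f|\,p^2d\mu\le2\,\|f\|_{d/s}\,\|p\|_q^2\,\mu(\Omega)^{s-s/d}.$$
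By (12), $\|f\|_{d/s}\le d^C$. Taking logarithms and using (15), we obtain
$$\mu(\Omega)\ge\delta:=\exp\big(-L-C(\sqrt m+\log^2d)\big).$$
A set that meets all these $\Omega$ satisfies (3). Since $\log\delta^{-1}\le Cd$, the $\varepsilon$-net theorem gives
$$\log(M^*/N_0)\le L+C(\sqrt m+\log^2d).\qquad\square$$

In the regime of fixed level and growing dimension considered in [14, Remark 3], Theorem 2 can be read as follows:

- *on the cube, for $d_0\ge4$, about $e^{2d}N(d_0,n)$ points are necessary and sufficient to match level $d$, whereas the formulas of Theorem 1 need at least $N(d+\lfloor d_0/2\rfloor,n)$.*

The level thus disappears from the exponent of $n$, but it still costs an exponential factor. The gap persists at high levels. On the ball with $d=n$, any quadrature formula has at least $4^{n-o(n)}$ nodes and Tchakaloff's bound is $(27/4)^{n+o(n)}$, while $M^*=3^{n+o(n)}$.

The closest earlier work, besides [14], is by de Klerk and Laurent. They compared the hierarchy with simulated annealing [5], and used Theorem 1 with extreme Gegenbauer zeros to bound $E_d$ from below on the sphere [7]. Norming grids [16] control the error relative to the range of $f$, which is a different requirement from (2). We know of no previous lower bound on the size of arbitrary dominating sets.

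Among the tools above, the use of Šidák's inequality to find a long vector in an intersection of slabs goes back to Gluskin [9], and (10) is the argument of Diaconis and Freedman [8]. Hypercontractivity was applied to random positive quadrature by Hayakawa, Oberhauser and Lyons [10].

**Remark 2** The factor $N_0$ in (iii) and (iv) has the right order in $n$. Indeed, by [1, Lemma 2.1], a polynomial of degree $r$ on a convex body is at most its mean on a set of relative volume at least $c(r)>0$. Applying this to $fp^2$ and using the $\varepsilon$-net theorem gives $M^*\le C(d,d_0)N_0$.

**Remark 3** No such upper bound holds for all the measures allowed in Theorem 1. Let $Z\subset K$ be unisolvent for $\mathbb P^n_d$, and let $\mu$ be proportional to $\sum_{\zeta\in Z}\delta_\zeta+\epsilon\mu_0$, where $\mu_0$ has support $K$. Taking Lagrange polynomials in (1) shows that $E_d\to0$ as $\epsilon\to0$, for each $f=|x-\zeta|^2$. A dominating set must then have a point near each $\zeta\in Z$, so $M^*\ge N(d,n)$ for small $\epsilon$.

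**Conclusions.** We have found the exponential order of the smallest sampling sets that match Lasserre's measure-based bounds on the ball, for $d_0\ge2$, and on the cube, for $d_0\ge4$ and $d=o(n)$. The lower bounds hold for arbitrary point sets, while the sets attaining them are random rather than explicit. The estimates are meaningful in high dimension and do not give the leading constant in a fixed dimension. For the cube, the cases $d_0\le3$ and $d$ proportional to $n$ remain open.
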